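# The Convexity Threshold Is the Complexity Threshold for Nearest-Neighbor MAP Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum *a posteriori* (MAP) estimation of an image in white Gaussian noise, under a homogeneous nearest-neighbor Markov random field prior in dimension $d\ge2$. The potential function $\rho$ is fixed. It is even and continuous, vanishes only at zero, is built piecewise from analytic functions and powers, and approaches a limiting slope at a power rate. Let $\kappa$ be its greatest negative curvature and $\lambda$ the weight of the prior. For $\lambda\le\lambda_c=1/(4d\kappa)$, it is known that the estimate is continuous in the data, and that it is computable in polynomial time if $\lambda\rho$ is. Above $\lambda_c$ it is discontinuous on large images. We prove that for every $\lambda>\lambda_c$ outside a closed countable set, minimizing the MAP cost on $N$ pixels is NP-hard, even to within an additive error $N^{1-\epsilon}$. For the truncated quadratic, and for $|\Delta|^p$ with $0<p<1$, this holds for every $\lambda>0$. In this model, stability and tractability are therefore lost at the same point.

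## 1 Introduction

Bayesian image estimation must suppress noise without destroying edges. Markov random field (MRF) priors often do so with a potential function that levels off, so that a large difference between neighbors costs little more than a moderate one [2, 3, 4, 5, 6]. Such a function cannot be convex.

Bouman and Sauer [1] raised two objections to these potentials. The global minimum of the MAP cost is generally out of computational reach, and the minimizer may jump when the data are perturbed. They regarded these as separate and equally serious defects, and avoided both by using $|\Delta|^p$ with $1\le p\le2$.

Convexity of the potential is more than is needed, since the data term can absorb some negative curvature. This observation starts the graduated nonconvexity method of Blake and Zisserman [3], and was developed by Nikolova [7] and by Lanza, Morigi and Sgallari [8]. It gives a range of prior weights in which the whole cost is convex. Stability ends where this range ends [9]. The question is whether efficient computation ends there too.

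Earlier hardness results do not answer it, because they let the instance supply much of the model. Those for discrete MRFs choose the data terms, interaction weights or graph [10, 11, 12]. Alexeev and Ward [13] treat the truncated quadratic, and Chen et al. [14] treat general concave penalties, but both encode the hard problem in a measurement matrix. In denoising with a homogeneous prior, the only input is the image.

In this paper we show that the two defects appear at the same weight. The result applies to nearest-neighbor priors in two or more dimensions, with Gaussian noise and any admissible potential (Definition 1). It may omit a closed countable set of weights. It is similar in form to Sly's theorem that approximate counting for the hard-core model becomes hard at the uniqueness threshold [15].

Nonconvexity alone does not imply hardness. On a bipartite lattice, concave interactions become submodular after reversing the gray scale on one sublattice, and can be minimized by graph cuts [11]. Moreover, we have no formula for the minimizers of a general potential. Our proof therefore establishes the existence of the parts of a circuit without computing them. It uses a small image with exactly two MAP estimates, joins copies of it by reflection, and carries its state along a line of single pixels. The use of reflections is borrowed from statistical mechanics [16]. The final step, from an Ising model in a field to planar independent sets, follows Barahona [17].

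## 2 Statistical Framework

### 2.1 MAP Estimation and Gibbs Distributions

Let $S\subset\mathbb Z^d$ be a finite set of pixels. An *edge* is a pair of pixels of $S$ at distance one. With white Gaussian noise and a homogeneous pairwise prior, the MAP estimate $\hat x(y)$ minimizes

$$E(x;y)=\tfrac12\|x-y\|^2+\lambda R(x),\qquad R(x)=\sum_{\{s,r\}}\rho(x_s-x_r), \tag{1}$$

where the sum is over edges. The weight $\lambda>0$ includes the noise variance. Our results concern the cubes $S=\{0,\dots,n-1\}^d$, with $N=n^d$ pixels. Other sets occur only in proofs.

### 2.2 Edge-Preserving Potential Functions

**Definition 1** *A potential $\rho$ is admissible if:*

1. *it is even and continuous, $\rho(0)=0$, and $\rho(\Delta)>0$ for $\Delta\ne0$;*
2. *for large $\Delta$ it is $C^1$, with $\rho'(\Delta)=\beta+O(\Delta^{-\omega})$ for some $\beta\ge0$ and $0<\omega\le1$;*
3. *on each compact interval it is definable in the structure $\mathbb R_{\rm an}^{\mathbb R}$ generated by restricted analytic functions and real powers.*

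The third condition holds when $\rho$ has finitely many pieces, each formed from real powers and functions analytic on closed intervals by arithmetic and composition. The structure is o-minimal and polynomially bounded [18]. We use the following consequences [19].

- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- On a compact interval, $\rho$ is Hölder continuous and is $C^2$ off a finite set.
- If $f,h$ are continuous and definable on a compact set, and $h$ vanishes wherever $f$ does, then $|h|\le C|f|^a$ for some $C,a>0$ (the Łojasiewicz inequality).

Together with the second condition, these give, for some $0<a\le1$,

$$|\rho(\Delta)-\rho(\Delta')|\le C\big(|\Delta-\Delta'|^a+|\Delta-\Delta'|\big)\quad\text{for all }\Delta,\Delta'. \tag{2}$$

Define

$$\kappa=\inf\{k\ge0:\ \rho(\Delta)+k\Delta^2/2\text{ is convex}\}\in[0,\infty],\qquad \lambda_c=\frac1{4d\kappa}.$$

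All of the following potentials are admissible.

| Potential | $\kappa$ | $\lambda_c$ for $d=2$ |
|---|---|---|
| $\min\{\Delta^2,1\}$ [3] | $\infty$ | $0$ |
| $\lvert\Delta\rvert^p$, $0<p<1$ | $\infty$ | $0$ |
| $\lvert\Delta\rvert/(1+\lvert\Delta\rvert)$ [6] | $2$ | $1/16$ |
| $\int_0^{\lvert\Delta\rvert}\max\{1-t,0\}\,dt$ | $1$ | $1/8$ |
| $\Delta^2/(1+\Delta^2)$ [4] | $1/2$ | $1/4$ |
| $\log(1+\Delta^2)$ [5] | $1/4$ | $1/2$ |
| $\lvert\Delta\rvert$, Huber, $\log\cosh\Delta$ | $0$ | $\infty$ |

### 2.3 Stability of the MAP Estimate

We call $\lambda\rho$ *efficiently computable* if it can be evaluated at a rational point to accuracy $2^{-b}$, in time polynomial in $b$ and the length of the input. The next theorem collects known facts [3, 8, 9] in our normalization. Appendix A gives the short proof.

**Theorem 1** *Let $\rho$ be even, continuous and nonnegative.*

*(a) If $\lambda\le\lambda_c$, then on every cube the MAP estimate is unique, and*
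$$\|\hat x(y)-\hat x(y')\|\le\frac{\|y-y'\|}{1-(\lambda/\lambda_c)\cos^2(\pi/2n)} .$$
*If also $\lambda\rho$ is efficiently computable, then for rational data (1) can be minimized to within $2^{-b}$ in time polynomial in $b$ and the input length.*

*(b) If $\lambda>\lambda_c$, then on every sufficiently large cube no choice of MAP estimate is continuous in $y$.*

## 3 A Sharp Computational Threshold

Our main result shows that the algorithmic conclusion of Theorem 1(a) also stops at $\lambda_c$.

**Theorem 2** *Let $d\ge2$ and let $\rho$ be admissible. There is a countable set $\mathcal Z\subset(\lambda_c,\infty)$, closed in that interval, with the following property. Fix $\lambda>\lambda_c$ with $\lambda\notin\mathcal Z$, and fix $0<\epsilon\le1$. Suppose that a polynomial-time algorithm, given rational data $y$ on a cube of $N$ pixels, always returns $x$ with*
$$E(x;y)\le\min E(\cdot\,;y)+N^{1-\epsilon}.$$
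*Then $\mathrm P=\mathrm{NP}$. This remains true if the numerators and denominators of the data are bounded by a suitable fixed power of $N$.*

*For $\rho=\min\{\Delta^2,1\}$, and for $\rho=|\Delta|^p$ with $0<p<1$, we have $\lambda_c=0$ and $\mathcal Z=\emptyset$.*

The proof is in Appendix D and uses a Turing reduction. The weights covered form an open dense subset of $(\lambda_c,\infty)$. In particular, they include rational numbers arbitrarily close to $\lambda_c$. Combining the two theorems gives the equivalence announced above.

**Corollary 1** *Assume $\mathrm P\ne\mathrm{NP}$. Let $d\ge2$, let $\rho$ be admissible, let $\lambda\notin\mathcal Z$, and let $\lambda\rho$ be efficiently computable. The following are equivalent:*

1. *$\lambda\le\lambda_c$.*
2. *On every cube, the MAP estimate is unique and continuous in the data.*
3. *The cost can be minimized to within $2^{-b}$ in time polynomial in $b$ and the input length.*
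4. *For some $\epsilon>0$, the cost can be minimized to within $N^{1-\epsilon}$ in polynomial time.*

The theorems also explain the lower limit on the exponent in [1]. For the prior $|\Delta|^p$, denoising is stable at every weight when $p\ge1$, and takes polynomial time if $p$ and $\lambda$ are rational. When $0<p<1$ and $d\ge2$, it is unstable and NP-hard at every positive weight.

## 4 Circuits Made from Images

This section describes the parts used in the reduction. Throughout, $\rho$ is admissible and $d\ge2$.

### 4.1 Bistable Tiles

Let $B=\prod_i\{0,\dots,k_i-1\}$ be a box with all $k_i\ge2$. Define $(M_ix)_s=(-1)^{k_i-1}x_{s'}$, where $s'$ is the mirror image of $s$ in the $i$th midplane of $B$. Let $V$ be the space of images fixed by every $M_i$.

**Definition 2** *A bistable tile is a box $B$ with $k_1$ even, together with data $y^*\in V$ for which (1) has exactly two minimizers $u^0,u^1$. These must lie in $V$ and differ somewhere on every face of $B$.*

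**Theorem 3** *A bistable tile exists for every $\lambda>\lambda_c$ outside a countable set $\mathcal Z$ that is closed in $(\lambda_c,\infty)$. For the truncated quadratic, and for $|\Delta|^p$ with $0<p<1$, one exists for every $\lambda>0$.*

The proof is in Appendix B. Fix a bistable tile, and extend $y^*,u^0,u^1$ to functions $Y,U^0,U^1$ on $\mathbb Z^d$ by the rule

$$v(s+k_ie_i)=(-1)^{k_i-1}v(s).$$

Since the three images lie in $V$, this is extension by mirror reflection across the faces of $B$. Each extension thus takes equal values at the two ends of any edge joining two copies of $B$. Since $k_1$ is even, each also satisfies

$$v(-1-s_1,\cdot)=v(s_1,\cdot),\qquad v(k_1-1-s_1,\cdot)=-v(s_1,\cdot). \tag{3}$$

From now on, a *tile* is a translate $B+m_1k_1e_1+m_2k_2e_2$. We call the integer $m_1$ its *slot* and $m_2$ its *row*. A tile at *gray level* $\gamma$ carries the data $Y+\gamma$. Because $\rho$ is even, its two minimizers are the *patterns* $U^0+\gamma$ and $U^1+\gamma$.

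Our regions consist of tiles and a few extra pixels. The *excess* $\mathcal E(x)$ is the cost (1), less the minimum cost of each tile. It is a sum of nonnegative terms: one for each tile, one for each extra pixel, and one for each edge not inside a tile. Adjacent tiles at the same level that show the same pattern contribute nothing.

### 4.2 Stubs and Links

A *lead* is a half-infinite row of tiles at one gray level $\gamma$. An image has *state* $\sigma\in\{0,1\}$ on a lead if it equals $U^\sigma+\gamma$ on all but finitely many of its tiles. A *device* consists of one or two leads and finitely many extra pixels with data. Its *cost*, $c(\sigma)$ or $c(\sigma,\tau)$, is the infimum of the excess over images with the given states.

Choose a pixel $z$ with $z_1=-1$, in the tile in slot $-1$ and row $0$, such that $U^0(z)\ne U^1(z)$. We use two kinds of device, both in row $0$.

- A *stub* is a lead at level $0$ in the negative slots, with the single extra pixel $z+e_1$. Its *bias* is $c(1)-c(0)$.
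- A *link with shift $g$* has a lead at level $0$ in the negative slots and a lead at level $g$ in the positive slots. They are joined by the extra pixels $z+e_1,\dots,z+k_1e_1$. Its *coupling* is
$$J=c(0,0)+c(1,1)-c(0,1)-c(1,0).$$

**Theorem 4** *Suppose that a bistable tile exists.*

*(a) As the datum at its extra pixel varies, the bias of a stub takes every value in an interval around zero.*

*(b) For every $g$ in some nonempty open interval, there is a link with shift $g$ and $J>0$.*

*(c) For each device there are $C,a>0$ with the following property. For any states and all small $\eta>0$, some image with those states has excess at most $c+C\eta^a$, and equals the prescribed pattern beyond the first $C/\eta$ tiles of each lead.*

The proof is in Appendix C. Blocks of tiles will act as binary variables, and links will discourage two variables from both being $1$. Stubs will cancel the unwanted linear terms and reward the value $1$.

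## 5 Conclusion

For admissible nearest-neighbor priors and Gaussian noise, in dimension at least two, the weight at which MAP denoising becomes unstable is also the weight at which it becomes NP-hard, apart from a possible countable set of exceptions. The convexity condition used to design nonconvex penalties is therefore sharp for exact computation as well as for stability.

The hardness is a worst-case statement, and says nothing about typical noisy images. We do not know whether $\mathcal Z$ can always be taken empty. Larger neighborhoods, non-Gaussian noise, and discontinuous potentials such as that of the Potts model are not covered.

## A Appendix

Proof of Theorem 1:

Let $\Lambda$ be the Laplacian of a box, so that $\langle x,\Lambda x\rangle=\sum(x_s-x_r)^2$ over edges. Put $\mu_k=2+2\cos(\pi/k)$ and $\chi_s=(-1)^{s_1+\dots+s_d}$.

The Laplacian of a path with $k\ge2$ points has these standard properties.

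- Its largest eigenvalue is $\mu_k$, with eigenvector $(-1)^s\sin(\pi(s+\frac12)/k)$.
- Its second largest eigenvalue is $2+2\cos(2\pi/k)\le\mu_{k-1}$.
- On vectors that vanish at both endpoints, its quadratic form is at most $\mu_{k-1}\|x\|^2$.

The Laplacian of a box is the sum of path Laplacians acting in the separate coordinates. When $\kappa<\infty$, the definition of $\kappa$ shows that

$$E(x;y)-\tfrac12\langle x,(I-\lambda\kappa\Lambda)x\rangle\quad\text{is convex in }x. \tag{4}$$

(a) On the cube, $\|\Lambda\|=4d\cos^2(\pi/2n)$. By (4), $E$ is strongly convex with modulus $1-(\lambda/\lambda_c)\cos^2(\pi/2n)>0$. This gives uniqueness and the Lipschitz bound. The minimizer satisfies $\|\hat x-y\|^2\le2\lambda R(y)$. The ellipsoid method minimizes an efficiently computable convex function on such a ball in polynomial time [20].

(b) Let $F(x)=\frac12\|x\|^2+\lambda R(x)$. Then
$$F(t\chi/2)=N\big[t^2/8+\lambda d(1-1/n)\rho(t)\big],$$
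which is not convex once $(1-1/n)\lambda>\lambda_c$. Choose $x$ at which the convex envelope of $F$ is less than $F$, and let $y$ be a subgradient of the envelope there. Then $x$ lies in the convex hull of the minimizers of $F-\langle y,\cdot\rangle$, but is not one of them. So there are two distinct minimizers $u,u'$.

Put $\delta=u-u'$. For every $h>0$, each minimizer for the data $y+h\delta$ has $\langle x,\delta\rangle\ge\langle u,\delta\rangle$. Each minimizer for $y-h\delta$ has $\langle x,\delta\rangle\le\langle u',\delta\rangle$. No choice is therefore continuous at $y$. ∎

## B Appendix

Proof of Theorem 3:

Put $\theta=1/(\lambda\kappa)$, so that $\lambda>\lambda_c$ means $0\le\theta<4d$. Let $\Theta$ be the set of sums $\sum_{i=1}^d\mu_{k_i}$ with $k_i\in\{1,2,\dots,\infty\}$, where $\mu_\infty=4$. This set is compact and countable. We discard the weights for which $\theta\in\Theta$ and $\theta\ge2d$.

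For a box $B$, let $\psi$ be the unit eigenvector of $\Lambda$ with the largest eigenvalue. The formula in Appendix A shows that $\psi$ and $\chi$ lie in $V$. For $y\in V$, define
$$\Phi_y(t)=\min\{E(x;y):x\in V,\ \langle\psi,x\rangle=t\}.$$
For each remaining weight we find a box with $k_1$ even and the following two properties. The same box will serve for all nearby weights.

**(i)** For $y\in V$, all minimizers of $E$ lie in $V$, and any two distinct minimizers differ on every face.

**(ii)** For some $y^0\in V$ and some $t_0,h_0$, we have $\Phi_{y^0}(t_0+h_0)+\Phi_{y^0}(t_0-h_0)<2\Phi_{y^0}(t_0)$.

*Case 1: $\theta<2d$.* Take $B=\{0,1\}^d$, so that $V$ is spanned by $\chi$. Every pixel has $d$ neighbors. Orient each edge $\{s,r\}$ so that $\chi_s=1$, and put $f(t)=\lambda\rho(t)+t^2/4d$. Then

$$E(x;h\chi)=\text{const}+\sum_{\{s,r\}}\Big[f(x_s-x_r)-\frac hd(x_s-x_r)+\frac{(x_s+x_r)^2}{4d}\Big].$$

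The minimizers are exactly the images $t\chi/2$ for which $t$ minimizes $f(t)-ht/d$. This proves (i). Since $\theta<2d$, the function $f$ is not convex, which proves (ii).

*Case 2: $2d<\theta<4d$ and $\theta\notin\Theta$.* We first choose a box with an even side such that

$$\sum_i\mu_{k_i}>\theta,\qquad \mu_{k_j-1}+\sum_{i\ne j}\mu_{k_i}<\theta\quad\text{for every }j. \tag{5}$$

Let $q\ge2$ satisfy $d\mu_q<\theta<d\mu_{q+1}$, and start with all sides equal to $q$. We lengthen sides by one unit at a time, stopping when the sum first exceeds $\theta$.

- If $q$ is odd, lengthen the sides to $q+1$ in turn.
- If $q$ is even, leave the first side alone. Lengthen the others to $q+1$ in turn, and then keep lengthening the last.

The second procedure stops because $\mu_q+4\ge2\mu_{q+1}$. This inequality is equivalent to $\sin^2(\pi/2q)\le2\sin^2(\pi/(2q+2))$. It is an equality for $q=2$, and for $q\ge3$ it follows from concavity of the sine and $(4/3)^2<2$.

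In either case the box has an even side, which we call $k_1$. The side lengthened last is a longest side, and $\mu_k-\mu_{k-1}$ decreases with $k$. Shortening any side therefore lowers the sum at least as much as undoing the last step. This proves (5).

By (5) and the properties of paths,

$$\langle\delta,\Lambda\delta\rangle<\theta\|\delta\|^2 \tag{6}$$

for each nonzero $\delta$ that is orthogonal to $\psi$, or that vanishes on two opposite faces. If $\delta$ is the difference of two distinct minimizers, then $E$ is not strictly convex on the line through them. By (4), such a $\delta$ violates (6). Thus distinct minimizers have distinct values of $\langle\psi,x\rangle$.

For $y\in V$, each $M_i$ preserves both $E$ and $\langle\psi,x\rangle$. It therefore fixes every minimizer. A difference of minimizers that vanishes on one face then vanishes on the opposite face too, and so is zero. This proves (i).

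Here $0<\kappa<\infty$, so $\rho$ has no concave corners, and $\kappa$ is the supremum of $-\rho''$ over the points near which $\rho$ is $C^2$. By (5), one such point $m$ satisfies
$$1+\lambda\rho''(m)\sum_i\mu_{k_i}<0 .$$
Set $x^0=m\chi/2$ and $y^0=x^0+\lambda\nabla R(x^0)$. Both lie in $V$, and $x^0$ is a critical point of $E(\cdot\,;y^0)$. By (4) and (6), $E$ is convex on hyperplanes orthogonal to $\psi$. Hence $\Phi_{y^0}(t_0)=E(x^0;y^0)$ at $t_0=\langle\psi,x^0\rangle$. The second derivative of $E$ at $x^0$ along $\psi$ is the negative number displayed above. This proves (ii).

*Existence of ties.* By continuity, (ii) persists for weights in a small interval $I$ and for $y\in V$ near $y^0$. Replacing $y$ by $y+h\psi$ changes $\Phi_y$ by an affine function. So no minimizer for the data $y+h\psi$ has $\langle\psi,x\rangle=t_0$.

By (2) and the inequality $E(\hat x;y)\le E(y;y)$, minimizers lie within a fixed distance of the data. For a fixed large $H$, the value of $\langle\psi,\hat x\rangle$ is therefore below $t_0$ at $h=-H$ and above it at $h=H$. If the minimizer were unique for all $|h|\le H$, it would be continuous in $h$, a contradiction.

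Consequently there is a ball $V_0\subset V$ with the following property. For each $\lambda\in I$, the set $T_\lambda$ of data in $V_0$ with several minimizers projects along $\psi$ onto a set with nonempty interior in $V\cap\psi^\perp$. Writing $v=\dim V$, we conclude that $T_\lambda$ has positive $(v-1)$-dimensional Hausdorff measure.

*Ties between exactly two images.* The function
$$G(y,\lambda)=\max_{x\in V}\big[\langle y,x\rangle-\tfrac12\|x\|^2-\lambda R(x)\big]$$
is convex on $V\times I$. Each maximizer $x$ supplies a subgradient $(x,-R(x))$. Three distinct maximizers cannot supply collinear subgradients, since $\|x\|^2$ would then agree with an affine function at three collinear points. So wherever there are at least three minimizers, $\partial G$ has dimension at least two.

Anderson and Klee [21] proved that, for a convex function of $v+1$ variables, the set where this happens has $\sigma$-finite $(v-1)$-dimensional measure. It can thus contain only countably many of the disjoint sets $T_\lambda\times\{\lambda\}$. For every other $\lambda\in I$, some $y^*\in V_0$ has exactly two minimizers, and (i) makes this a bistable tile.

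The set of $\lambda\in I$ with no such $y^*$ is definable, because only bounded data and minimizers are involved. Being countable, it is finite. Let $\mathcal Z$ consist of the discarded weights and all other weights above $\lambda_c$ that have no bistable tile. The latter can accumulate in $(\lambda_c,\infty)$ only at discarded weights. So $\mathcal Z$ is countable and closed.

*The two special potentials.* Both have $\kappa=\infty$, so Case 1 always applies and a tie always exists. It suffices to show that $f(t)-ht/d$ never has three minimizers.

For the truncated quadratic, this function is the minimum of two strictly convex functions. For $|\Delta|^p$ we may assume $h>0$, so that minimizers are nonnegative. On $(0,\infty)$, $f'$ is strictly convex and tends to infinity at both ends. There is thus at most one positive local minimum. ∎

## C Appendix

In this appendix and the next, $C$ and $a$ denote positive constants that do not depend on $\eta$ or on the input graph. They may change from line to line.

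**Lemma 1** *Let $\eta>0$ be sufficiently small.*

*(a) An image whose excess on a tile is at most $\eta$ lies within $C\eta^a$ of exactly one of the two patterns on that tile. We call that pattern its type.*

*(b) Replacing the image on that tile by its type changes the cost of the incident edges by at most $C\eta^a$.*

*(c) Two adjacent tiles at the same level have the same type if each has excess at most $\eta$ and the edges between them cost at most $\eta$.*

*Proof.* Images of excess at most one on a tile form a compact set, and the excess vanishes only at the two patterns. The Łojasiewicz inequality gives (a), and (2) gives (b). The patterns differ on every face. If the types differed, the difference across some joining edge would be close to a fixed nonzero number, at which $\rho$ is positive. This proves (c). ∎

A *wire of length $\ell$* is the lead at level $0$ in the negative slots, with extra pixels $z+e_1,\dots,z+\ell e_1$. Its *tip* is $z+\ell e_1$. We say that it *reads the state* if there are numbers $\alpha_0\ne\alpha_1$ such that the tip value tends to $\alpha_\sigma$ along every minimizing sequence for $c(\sigma)$.

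**Lemma 2** *For every $\ell\ge0$, the data can be chosen so that the wire of length $\ell$ reads the state.*

*Proof.* For $\ell=0$, both costs are zero. By Lemma 1, an image with state $\sigma$ and small excess has type $\sigma$ on every tile. So we may take $\alpha_\sigma=U^\sigma(z)$.

Suppose that a wire reads the state. Append a pixel with datum $t$ and value $\xi$. The new costs are

$$c_t(\sigma)=\inf_{x,\xi}\big[\mathcal E(x)+\lambda\rho(\xi-x_{\rm tip})+\tfrac12(\xi-t)^2\big].$$

We claim that

$$c_t(\sigma)\ge c(\sigma),\quad\text{with equality if and only if }t=\alpha_\sigma. \tag{7}$$

If $t=\alpha_\sigma$, take a minimizing sequence for $c(\sigma)$ and put $\xi=x_{\rm tip}$. Conversely, equality forces $x_{\rm tip}\to\alpha_\sigma$, $\xi\to t$ and $\rho(\xi-x_{\rm tip})\to0$ along a minimizing sequence. Hence $t=\alpha_\sigma$.

By (7), the difference $c_t(1)-c_t(0)$ is larger at $t=\alpha_0$ than at $t=\alpha_1$. Each function $c_t(\sigma)-t^2/2$ is a finite infimum of affine functions of $t$. It is therefore concave and locally Lipschitz. It follows that at some $t$ both costs are differentiable and their derivatives differ. Fix this $t$.

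Along a minimizing sequence for $c_t(\sigma)$, the values $\xi$ are bounded. Any limit point $\bar\xi$ satisfies
$$c_{t'}(\sigma)\le c_t(\sigma)+\tfrac12(\bar\xi-t')^2-\tfrac12(\bar\xi-t)^2\quad\text{for all }t'.$$
Equality holds at $t'=t$, so $\bar\xi=t-\partial_tc_t(\sigma)$. This value is different for the two states. The longer wire therefore reads the state. ∎

Proof of Theorem 4:

(a) Apply (7) to the wire of length zero. The bias $c_t(1)-c_t(0)$ is continuous in $t$, positive at $t=\alpha_0$, and negative at $t=\alpha_1$.

(b) Take a wire of length $k_1/2$ that reads the state, and put $g=\alpha_0+\alpha_1$. Form a second copy by applying the transformation
$$v(s_1,\cdot)\longmapsto g-v(k_1-1-s_1,\cdot)$$
to both data and images. This preserves the excess. By (3), it takes the lead to a lead at level $g$ in the positive slots, and it preserves states. The two tips are adjacent, so the two wires form a link with shift $g$.

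In state $\tau$, the tip of the second wire tends to $g-\alpha_\tau=\alpha_{1-\tau}$ along minimizing sequences. The edge between the tips has nonnegative cost, so
$$c(\sigma,\tau)\ge c(\sigma)+c(\tau).$$
As in (7), equality holds exactly when the limiting tip values agree, that is, when $\sigma\ne\tau$. Hence $J>0$.

Now add a small constant to the data and images on the second wire, including its lead. This changes the shift, and affects only the cost of the edge between the tips. By (2), that change is uniformly small. So $J$ stays positive for an open interval of shifts.

(c) Start with an image of excess at most $c+\eta$. Call a tile *good* if its excess is at most $\eta$. At most $C/\eta$ tiles are not good.

On a lead with state $\sigma$ and level $\gamma$, let $T$ be the first good tile of type $\sigma$, counting outward. Replace the image on $T$ and on all later tiles by the pattern. By Lemma 1, this adds at most $C\eta^a$.

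All good tiles before $T$ have type $1-\sigma$. If there are at least two, let $T'$ and $T''$ be the first and last. Replace the image on both by their type, at an added cost of at most $C\eta^a$. Delete the tiles after $T'$, up to and including $T''$. Slide the rest of the lead inward, negating $x-\gamma$ if an odd number of tiles was deleted.

This operation takes data to data and patterns to patterns. It takes the image on $T''$ to that on $T'$, so the new junction costs the same as the old junction after $T''$. The excess does not increase. At most one good tile now precedes $T$, which proves (c). ∎

## D Appendix

Proof of Theorem 2:

Fix a bistable tile from Theorem 3. We reduce from the maximum independent set problem in planar graphs, which is NP-hard [22].

*Step 1: Gray levels.* By Theorem 4(b), there are an integer $j\ge1$ and two links with positive couplings whose shifts satisfy $jg_1=(j+1)g_2$. Indeed, take $g_2$ in the open interval, and take $j$ large.

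Replace every edge of the input graph by a path with $2j+1$ edges. This increases the independence number by exactly $j$ per edge. Call the new planar graph $\Gamma$, and let it have $\nu$ vertices.

Give the original vertices gray level $0$. Along each path, add $g_1$ at each of the first $j$ steps, and subtract $g_2$ at each of the remaining $j+1$ steps. Every vertex $u$ now has a level $\gamma_u$ from a fixed finite set. The levels of adjacent vertices differ by $\pm g_1$ or $\pm g_2$.

Devices may be translated by even numbers of slots and rows, and a constant may be added to all their data. By (3), a link may also be reflected by $s_1\mapsto-1-s_1$, which exchanges its ends without changing its costs. Thus every edge of $\Gamma$ can be given a link, whichever endpoint is drawn on the left.

*Step 2: The binary problem.* Write the cost of each of the two links as
$$c(\sigma,\tau)=c(0,0)+b\,\sigma+b'\tau+J\sigma\tau .$$
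Let $w>0$ be half the smaller coupling. By Theorem 4(a), there is a fixed integer $K$ such that each of the four numbers $-b,-b'$, and also $-w$, is $K$ times the bias of some stub.

Give each vertex $K$ stubs with total bias $-w$. For each incident link, give it $K$ more stubs that cancel the corresponding linear term. There are $O(\nu)$ devices, of finitely many kinds. The sum of their costs is

$$H(\sigma)=\text{const}-w\sum_u\sigma_u+\sum_{uv\in\Gamma}J_{uv}\sigma_u\sigma_v,\qquad J_{uv}\ge2w. \tag{8}$$

If adjacent vertices both have state $1$, changing either one lowers $H$ by at least $w$. Hence the minimizers of $H$ are the maximum independent sets, and every other assignment costs at least $w$ more.

*Step 3: Layout.* A planar graph can be drawn in polynomial time on an $O(\nu)\times O(\nu)$ integer grid as follows [23, 24]. Vertices are disjoint vertical segments. Each edge is a horizontal segment that joins those of its endpoints and otherwise meets nothing.

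Measure lengths in tiles, and let $W$ be a large integer. Stretch this drawing horizontally by $10W$, and vertically by a sufficiently large even multiple of $\nu$. Then make the following replacements.

- Replace vertex $u$ by a solid rectangle of tiles at level $\gamma_u$, called its *hub*. It is $W$ tiles wide, and extends above the original segment by half the vertical stretching factor.
- Replace each edge by a row of tiles joining the two hubs, with its link near the middle, in a slot of the required parity. On each side of the link, use the level of the hub on that side.
- Attach the stubs to the right side of the upper extension of the hub, in distinct even rows. Each has $W$ or $W+1$ tiles, according to parity, followed by its extra pixel.

There are no other adjacencies. The resulting region fits in a cube of size polynomial in $\nu$ and $W$.

*Step 4: Near-minimizers give independent sets.* Put $\eta=C_1\nu/W$, with $C_1$ a sufficiently large constant. We will take $W$ large enough to make $\eta$ small.

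Given an assignment $\sigma$, fill each hub with its pattern, and use the images of Theorem 4(c) on the devices. These fit, since every lead has at least $W\ge C/\eta$ tiles outside its hub. Thus

$$\min\mathcal E\le\min H+C\nu\eta^a. \tag{9}$$

Now suppose that $\mathcal E(x)\le\min\mathcal E+w/2$. Then $\mathcal E(x)\le C\nu$. For each $m\le W$, consider the $m$th column of tiles in every hub, together with the edges inside those columns. Different values of $m$ involve disjoint terms of $\mathcal E$. For some $m$, these terms therefore total at most $\eta$. By Lemma 1, all tiles in the selected column of hub $u$ have a common type $\sigma_u$.

For each device, restrict $x$ to its row, as far as the selected column of each hub that it meets. From that column outward, replace and continue the image by the exact pattern. This produces an image on the device with the states given by $\sigma$, at an added cost of at most $C\eta^a$. Different devices use disjoint terms of $\mathcal E$, and all unused terms are nonnegative. Hence

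$$\mathcal E(x)\ge H(\sigma)-C\nu\eta^a. \tag{10}$$

Choose $W$, polynomial in $\nu$, so that the errors in (9) and (10) sum to less than $w/2$. Then $H(\sigma)<\min H+w$, so $\sigma$ is a maximum independent set. Given $m$, each $\sigma_u$ can be read by comparing one pixel with a fixed rational threshold.

*Step 5: Filling a cube.* Enclose the region, with a margin, in a cube of $N_1$ pixels. Arrange $M$ copies in a larger cube of $N=MN_1$ pixels, where $M$ is a $d$th power. Let $\Omega$ be the union of the copies of the region. Call an edge *cut* if exactly one endpoint is in $\Omega$. Give the pixels outside $\Omega$ a large integer datum $D$.

Let $y$ denote these data, and let $E_0$ be the cost (1) with the cut edges omitted. It is the sum of the costs of the $M$ copies and an exterior cost whose minimum is zero. Also $\min E_0\le CN$.

The second condition of Definition 1 and (2) give

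$$|\rho(D+t)-\rho(D)-\beta t|\le CD^{-\omega}(1+t^2)\quad\text{for all }t. \tag{11}$$

For $|t|\le D/2$, this follows by integrating $\rho'$. For $|t|>D/2$, the left side is at most $C(1+|t|)\le Ct^2/D$.

Let $n_s$ be the number of cut edges at $s$. Put $y'_s=y_s-\lambda\beta n_s$ in $\Omega$, and $y'_s=D+\lambda\beta n_s$ outside. These corrections cancel the linear terms that (11) assigns to the cut edges. Since the data in $\Omega$ are bounded, any $y''$ with $\|y''-y'\|_\infty\le\zeta\le1$ satisfies

$$|E(x;y'')-E_0(x)-\text{const}|\le C(D^{-\omega}+\zeta)\big(N+E_0(x)\big)\quad\text{for all }x. \tag{12}$$

Choose integers $D$ and $1/\zeta$, polynomial in $N$, so that the first two factors on the right have product at most $1/N$. If $x$ minimizes $E(\cdot\,;y'')$ to within $N^{1-\epsilon}$, then (12) gives
$$E_0(x)\le\min E_0+N^{1-\epsilon}+C .$$
On at least one copy, $x$ is therefore within $N_1M^{-\epsilon}+C/M$ of the minimum. For a suitable $M$, polynomial in $N_1$, this is at most $w/2$. Step 4 then applies to that copy.

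*Step 6: The unknown constants.* The reduction does not need to compute the real numbers supplied by Theorems 3 and 4. Every entry of $y'$ is either a member of a fixed finite list of reals, or $D$ plus such a member. The list does not depend on the graph, and the construction specifies which member belongs at each pixel.

Try every way of replacing the members of this list by multiples of $\zeta$ in a fixed interval containing them. There are polynomially many choices, and at least one is accurate to within $\zeta$. All resulting data have numerators and denominators polynomial in $N$.

Run the assumed algorithm on each choice. For every copy and every column index, read off a set of vertices and test whether it is independent. By Steps 4 and 5, the largest independent set found is a maximum independent set of $\Gamma$. The whole procedure takes polynomial time, so $\mathrm P=\mathrm{NP}$.

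The last assertion of the theorem follows from the last assertion of Theorem 3. ∎
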